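# Contraction Metrics on Iteration Histories: Sharp Thresholds for Parallel Newton Evaluation of Recurrent Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how strongly a recurrent network must contract for parallel Newton evaluation (DEER) to converge from every initial guess at a rate independent of the width and the sequence length $T$. The analysis uses a contraction metric on the history of Newton iterates, selected by convex optimization. For every continuously differentiable nonlinear activation, the best such metric gives the exact threshold on the spectral norm of the weights. We compute this threshold to be $\pi/4$ for ReLU, softplus and ELU. It is $1/\sqrt2$ for the class of sigmoidal activations, $1/2$ for monotone activations, and $1/3$ for general contractions. Above each threshold, a fixed contracting network needs $\Omega(T)$ iterations. For general contractions we also find the exact worst-case error at every iteration, which shows that the iteration count jumps from $O(1)$ to about $2T/3$ at the threshold.

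**Index Terms.** Machine learning, recurrent neural networks, parallel algorithms, contraction theory, Newton's method.

## I. Introduction

A nonlinear recurrent network is normally evaluated one time step after another, which makes poor use of parallel hardware. Parallel Newton evaluation [1], [2] instead guesses the whole trajectory, linearizes the recurrence around the guess, and solves the linear recurrence by a scan of depth $O(\log T)$. It has been used to train nonlinear recurrent language models [3]. The method pays off only if it needs far fewer than $T$ iterations. Contraction is expected to ensure this, but it has remained open how much contraction is required.

In this paper, we answer this question by an analysis that resembles the design of the Neural Stochastic Contraction Metric (NSCM) of Tsukamoto, Chung and Slotine [4]. That work writes a nonlinear error equation exactly in state-dependent coefficient (SDC) form, and treats the metric in which the error contracts as the unknown of a convex program. We take analogous steps for a system whose state at time $t$ is the list of all Newton errors at that time. The metric acts along the iteration index and the weights act along the neuron index. Spectral normalization [5] therefore controls the weights in every such metric, and the search for a metric reduces to a problem about a single neuron.

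Theorems 1 and 2 show that this reduction loses nothing. Theorem 3 solves it for the classes in Table I. Below the listed value, every network in the class converges at a geometric rate independent of its width, its inputs and $T$. Above it, a fixed contracting network with a constant input needs $\Omega(T)$ iterations from the zero initial guess. Theorem 4 gives the exact worst case for arbitrary contracting maps.

**Table I. Sharp thresholds on the spectral norm of the recurrent weights.**

| Slope $g=\sigma'$ | Threshold | Extremal activation |
|---|---|---|
| $-1\le g\le1$ | $1/3$ | zigzag: $g=-1$ on $(-1,1)$, $g=1$ elsewhere |
| $0\le g\le1$ | $1/2$ | soft threshold |
| $0\le g\le1$, unimodal | $1/\sqrt2$ | hard tanh |
| $0\le g\le1$, nondecreasing | $\pi/4$ | ReLU, softplus, ELU |
| $\alpha\le g\le1$, nondecreasing | $1/C_\infty(\alpha)$, see (12) | any with limiting slopes $\alpha$ and $1$ |

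*Related Work:* Gonzalez et al. [6] proved that parallel Newton evaluation always terminates within $T$ iterations. The closest work is [7] (see also [8]), which relates the conditioning of the problem to the largest Lyapunov exponent and argues that predictable systems can be evaluated in $O(\log^2T)$ time. It proves local quadratic convergence, and a global linear rate whose prefactor may depend on $T$. Its Appendix F controls that prefactor for strongly contracting systems, by a norm estimate that amounts to a contraction factor below $1/3$. The sufficiency of $1/3$ should thus be credited to [7], and that of $1/2$ follows from the same estimate. To our knowledge, the remaining thresholds, the matching $\Omega(T)$ bounds and the general characterization are new.

Contraction analysis originates in [9]. Frequency-dependent quadratic forms, and converse theorems obtained by convex separation, are standard in robust control [10], [11]. Realizing an algorithm's run from a Gram matrix comes from performance estimation [12], and Fourier constructions of cycles were used for the heavy-ball method in [13]. The binomial upper bound in Theorem 4 is of a type familiar from parareal methods [14].

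## II. Preliminaries

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. A *history* is a finitely supported sequence $a=(a_k)_{k\in\mathbb Z}$ of real scalars or vectors. We write $\|a\|_2^2=\sum_k\|a_k\|^2$, $\hat a(\omega)=\sum_ka_ke^{-ik\omega}$ and $(\Delta a)_k=a_k-a_{k-1}$. Also, $\delta_j$ is the unit impulse at $j$, $1_I$ is the indicator of $I$, and $a^\pm=\max(\pm a,0)$.

### A. Parallel Newton Evaluation

Let $x_t^*=f_t(x_{t-1}^*)\in\mathbb R^n$ for $1\le t\le T$, with $x_0^*=x_0$ given, and let $J_t$ be the Jacobian of $f_t$. Starting from a guess $x_1^0,\dots,x_T^0$, the method keeps $x_0^k=x_0$ and computes

$$x_t^k=f_t(x_{t-1}^{k-1})+J_t(x_{t-1}^{k-1})\,(x_{t-1}^k-x_{t-1}^{k-1}),\qquad k\ge1.\tag{1}$$

Put $e_t^k=x_t^k-x_t^*$ and $E=\max_t\|e_t^0\|$. A *network of level* $\rho<1$ is given by

$$f_t(x)=\sigma(W_tx+u_t),\quad J_t(x)=\operatorname{diag}\big(g(W_tx+u_t)\big)W_t,\quad\|W_t\|\le\rho.\tag{2}$$

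Here $\sigma(z)=\sigma(0)+\int_0^zg$ acts coordinatewise, and $g$ is a Borel function with $|g|\le1$. The value of $g$ at a kink specifies which slope the implementation uses there.

We say that (1) *converges uniformly at level* $\rho$ if there are numbers $\varepsilon_k\to0$ such that $\max_t\|e_t^k\|\le\varepsilon_kE$ for all $n$, $T$, networks (2), initial states and guesses. The *threshold* $\rho^*(\sigma)$ is the supremum of these levels.

### B. Error Dynamics in SDC Form

For a base point $z^*\in\mathbb R$ and a scalar history $a$, define

$$(\mathcal Na)_k=\sigma(z^*+a_{k-1})-\sigma(z^*)+g(z^*+a_{k-1})(a_k-a_{k-1}).\tag{3}$$

With $g_k=g(z^*+a_{k-1})$ and $\bar g_k=\int_0^1g(z^*+ca_{k-1})\,dc$, this reads

$$(\mathcal Na)_k=\bar g_ka_{k-1}+g_k(\Delta a)_k.\tag{4}$$

In particular, $\mathcal N$ depends linearly on the function $g$. On vector histories it acts coordinatewise, with one base point per coordinate.

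**Lemma 1.** *Suppose that the $f_t$ are continuously differentiable or of the form (2). Then*

$$e_t^k=Je_{t-1}^k+(A-J)e_{t-1}^{k-1},\qquad k\ge1,\tag{5}$$

*where $J=J_t(x_{t-1}^{k-1})$ and $A=\int_0^1J_t(x_{t-1}^*+ce_{t-1}^{k-1})\,dc$. With $e_t^k=0$ for $k<0$, the sequence $e_t=(e_t^k)_k$ is a history. For a network (2) and base points $W_tx_{t-1}^*+u_t$, we have*

$$e_t=\mathcal N(W_te_{t-1})+d_t\delta_0,\qquad\|d_t\|\le2E,\qquad e_0=0.\tag{6}$$

*Proof:* As in [4, Lemma 2], $f_t(x_{t-1}^{k-1})-f_t(x_{t-1}^*)=Ae_{t-1}^{k-1}$. Substitution in (1) gives (5), and induction on $t$ gives $e_t^k=0$ for $k\ge t$. By (1) and (3), $e_t$ and $\mathcal N(W_te_{t-1})$ agree at every $k\ne0$. At $k=0$ their entries have norms at most $E$ and $\rho E$. ∎

### C. Newton Orbits

For a time-invariant $f$, a *Newton orbit* is a sequence satisfying

$$\xi^k=f(\xi^{k-1})+J(\xi^{k-1})(\xi^k-\xi^{k-1}).$$

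This is Newton's method for the equation $x=f(x)$. Lemma 2 transfers its behavior to (1).

**Lemma 2.** *Let $f_t=f$ be $\rho$-Lipschitz with $\|J\|\le\rho<1$. Let $(\xi^k)$ be a Newton orbit, fix $x_0$, and take the guess $x_t^0=\xi^0$ for $t\ge1$.*

*(a) If $J$ is continuous, then $x_t^k\to\xi^k$ as $t\to\infty$ for each $k$.*

*(b) Suppose that the orbit enters a nonconstant cycle and that $\|J(x)-J(\xi^k)\|\le L\|x-\xi^k\|$ for all $x$ and $k$. Then there are $c,\varepsilon>0$ such that $\|e_T^k\|\ge\varepsilon$ for all large $T$ and all $k\le cT$.*

*Proof:* Let $v_t^k=x_t^k-\xi^k$. Subtracting the orbit equation from (1) yields

$$\|v_t^k\|\le\rho\|v_{t-1}^k\|+2\rho\|v_{t-1}^{k-1}\|+\|J(x_{t-1}^{k-1})-J(\xi^{k-1})\|\,\|\xi^k-\xi^{k-1}\|.$$

Part (a) follows by induction on $k$.

In (b) the orbit takes finitely many values. Thus the last two terms total at most $B\|v_{t-1}^{k-1}\|$, and $\|v_0^k\|\le B$, for some constant $B$. Set $\theta=(1+\rho)/2$ and $G=\max\{2,B/(\theta-\rho)\}$. Since $\rho+B/G\le\theta$, induction on $t$ gives $\|v_t^k\|\le BG^k\theta^t$. If $G^c\theta<1$, then $v_T^k\to0$ uniformly over $k\le cT$.

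The true state $x_T^*$ tends to the fixed point $\bar x$ of $f$. No $\xi^k$ equals $\bar x$, because the orbit would then stay there. Take $\varepsilon=\frac12\min_k\|\xi^k-\bar x\|$. ∎

## III. History Contraction Metrics

A *history metric* is a positive measure $\mu$ on the circle, of mass at most one, such that for some $\chi\ge1$ and all histories $a$,

$$\|\Delta a\|_2\le\chi\|a\|_\mu,\qquad\text{where }\ \|a\|_\mu^2=\int\|\hat a(\omega)\|^2\,d\mu(\omega).\tag{7}$$

It has *gain* $C$ for $\sigma$ if

$$\|\mathcal Na\|_\mu\le C\|a\|_\mu\quad\text{for every }z^*\text{ and every scalar history }a.\tag{8}$$

Summing squares over coordinates extends (8) to vector histories. Every history metric also satisfies $\|Wa\|_\mu\le\|W\|\|a\|_\mu$.

### A. Sufficiency

By (6), a gain below $1/\rho$ bounds $\|e_t\|_\mu$ uniformly in $t$. To obtain decay in $k$, we apply the metric on sliding windows with increasing weights.

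**Theorem 1.** *Suppose that a history metric has gain $C>1$ and that $\gamma=1-C\rho>0$. Then every network of level $\rho$ satisfies*

$$\max_t\|e_t^k\|\le\frac{40\chi}{\gamma^2}\,2^{-k/(2R)}E,\qquad R=1+\left\lceil\Big(\frac{56\chi}{(C-1)\gamma}\Big)^2\right\rceil.\tag{9}$$

*Proof:* Let $\lambda=2^{1/R}$ and $I_j=\{j,\dots,j+R-1\}$. Define the norms

$$X(a)^2=\frac1R\sum_{j\in\mathbb Z}\lambda^j\|1_{I_j}a\|_\mu^2,\qquad Y(a)^2=\sum_k\lambda^k\|a_k\|^2.$$

The histories $1_{I_j}\mathcal Na$ and $\mathcal N(1_{I_j}a)$ can differ only at $j$ and $j+R$. By (4), the two differences have norms at most $2\|a_{j-1}\|+2\|a_j\|$ and $2\|a_{j+R-1}\|$. Since $\|\delta_j\|_\mu\le1$, (8) gives

$$\|1_{I_j}\mathcal Na\|_\mu\le C\|1_{I_j}a\|_\mu+2\big(\|a_{j-1}\|+\|a_j\|+\|a_{j+R-1}\|\big).$$

Minkowski's inequality and $2(\sqrt\lambda+2)\le7$ then yield

$$X(\mathcal Na)\le CX(a)+7R^{-1/2}Y(a).$$

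Next, each pair $\{k-1,k\}$ lies in $R-1$ windows, all with weight $\lambda^j\ge\lambda^k/2$. By (7) and $R\ge2$,

$$\chi^2X(a)^2\ge\frac{R-1}{2R}Y(\Delta a)^2\ge\tfrac14Y(\Delta a)^2.$$

Equation (4) also gives $\|(\mathcal Na)_k\|\le\|a_k\|+2\|(\Delta a)_k\|$. Hence

$$Y(\mathcal Na)\le Y(a)+4\chi X(a).$$

Set $V=X+\nu Y$ with $\nu=\gamma/(8\chi)$. The choice of $R$ ensures $7R^{-1/2}\le(C-1)\nu$, so $V(\mathcal Na)\le(C+\gamma/2)V(a)$. Moreover, $V(Wa)\le\|W\|V(a)$ and $V(\delta_0)\le1+\nu\le9/8$. Thus (6) implies

$$V(e_t)\le(1-\gamma/2)V(e_{t-1})+9E/4,$$

and so $V(e_t)\le5E/\gamma$ for all $t$. Finally, $\|e_t^k\|\le\lambda^{-k/2}V(e_t)/\nu$ gives (9). ∎

### B. Necessity

Define

$$C(\sigma)=\inf\{C>1:\ \text{some history metric has gain }C\text{ for }\sigma\}.\tag{10}$$

For fixed $C$, the square of (8) is linear in $\mu$. Thus (10) is a line search over convex feasibility problems, like the search over contraction rates in [4].

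**Theorem 2.** *If $\sigma$ is not affine and $g$ is continuous, then $\rho^*(\sigma)=1/C(\sigma)$.*

*Proof:* Theorem 1 gives $\rho^*\ge1/C(\sigma)$. For the converse, assume uniform convergence at a level $\rho\in(0,1)$ and choose $K\ge1$ with $\varepsilon_K\le1/2$. We construct a metric of gain $C=1/\rho$.

*Step 1: networks from Gram matrices.* Call $(z^*,a,o)$ a *unit* if $a,o\in\mathbb R^{\{0,\dots,K\}}$ and $o_k=(\mathcal Na)_k$ for $1\le k\le K$. The entry $o_0$ is unrestricted. For finitely many units with weights $w_i>0$, put

$$G=\sum_iw_io_io_i^\top,\qquad Q=G-C^2\sum_iw_ia_ia_i^\top.$$

We claim that $Q\succ0$ and $G_{KK}>G_{00}/4$ cannot both hold.

If they did, we could perturb the weights to rationals, clear denominators and repeat units so that all weights equal one. Let $A$ and $O$ have rows $a_i^\top$ and $o_i^\top$. Since $C^2A^\top A\prec O^\top O$, the matrix $W=A(O^\top O)^{-1}O^\top$ satisfies $WO=A$ and $\|W\|\le\rho$. Collect the base points in a vector $z^*$, and set $\bar x=\sigma(z^*)$ and $u=z^*-W\bar x$.

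Then $\bar x$ is the fixed point of $\sigma(Wx+u)$. Adding $\bar x$ to the columns of $O$ gives the first terms $\xi^0,\dots,\xi^K$ of a Newton orbit. With $x_0=\bar x$, Lemma 2(a) yields $\|e_t^K\|^2/E^2\to G_{KK}/G_{00}>1/4$. This contradicts the choice of $K$.

*Step 2: an auxiliary family.* Since $\sigma$ is not affine, there are $z^*$ and $b$ with

$$m=\sigma(z^*+b)-\sigma(z^*)-bg(z^*+b)\ne0.$$

Start with the unit $a=0$, $o=\delta_0$. For $j=0,\dots,K-1$, add the unit $a=b\delta_j$, $o=bg(z^*)\delta_j+m\delta_{j+1}$. Before this addition, $Q$ is supported on the coordinates $0,\dots,j$ and is positive definite there. A small enough weight makes it positive definite on $0,\dots,j+1$, because $m\ne0$. After rescaling, we obtain a family with $Q\succeq I$. Let $B$ be its entry $G_{00}$, and put $\eta=1/(2+2B)$.

*Step 3: separation.* Consider the convex cone generated by the continuous functions

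$$\omega\mapsto|\widehat{\mathcal Na}(\omega)|^2-C^2|\hat a(\omega)|^2+\eta\|a\|_2^2,$$

as $z^*$ and the scalar history $a$ vary. Suppose that a finite combination, with weights $w_i>0$, is strictly positive everywhere. Normalize it so that $\sum_iw_i\|a_i\|_2^2=1$.

Restrict all shifts of each pair $(a_i,\mathcal Na_i)$ to $\{0,\dots,K\}$, keeping the weight $w_i$. This gives finitely many nonzero units. By Parseval's identity their matrix $Q$ satisfies $Q\succ-\eta I$. All diagonal entries of their matrix $G$ equal one number $h>C^2-\eta\ge1/2$.

Now add the auxiliary family with its weights multiplied by $\eta$. The combined family has $Q\succ0$, $G_{KK}\ge h$ and $G_{00}=h+\eta B\le2h$, contradicting Step 1.

The cone therefore misses the open cone of strictly positive functions. The Hahn–Banach and Riesz theorems give a probability measure $\mu$ with

$$\|\mathcal Na\|_\mu^2+\eta\|a\|_2^2\le C^2\|a\|_\mu^2\quad\text{for all }z^*,a.$$

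This implies (8), and also (7) with $\chi=2C/\sqrt\eta$. ∎

## IV. Optimal Metrics and Sharp Thresholds

We now find explicit metrics for the classes in Table I and construct cycles that match them. Continuity of $g$ is not assumed in this section.

### A. Convex Activations

The following calculation motivates the choice of metric. Suppose that a ReLU is inactive except at $k=-1$, where it barely crosses its kink. Then $\mathcal Na\approx(\Delta a)_0\delta_0$. In a metric with density $M$, this rank-one map has squared norm

$$\operatorname{mean}(M)\cdot\operatorname{mean}\big(4\sin^2(\omega/2)/M\big).$$

With the first factor fixed, minimizing this expression is a convex problem. By Cauchy–Schwarz, its solution is $M\propto|\sin(\omega/2)|$ and its value is $(4/\pi)^2$. We show next that no other history does worse in this metric.

We treat periodic sequences at the same time. For $p\in\{2,3,\dots\}$, a *sequence* is indexed by $\mathbb Z_p$. For $p=\infty$, it is a scalar history plus a constant. Define

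$$\langle a,b\rangle=\sum_k\sum_{m\ge1}\kappa_m(a_k-a_{k+m})(b_k-b_{k+m}),\qquad\kappa_m=\frac{2}{\pi(4m^2-1)},$$

and $\|a\|_*^2=\langle a,a\rangle$. Constants have zero seminorm. The Fourier series $|\sin(\omega/2)|=\sum_{m\ge1}\kappa_m(2-2\cos m\omega)$ shows that this form has symbol $|\sin(\omega/2)|$. For $p=\infty$, it is the history metric $d\mu=|\sin(\omega/2)|\,d\omega/2\pi$, with $\chi=2$. Put

$$c_p=2\|\delta_0\|_*^2=\frac2p\cot\frac{\pi}{2p},\qquad c_\infty=\frac4\pi,\qquad\tau_p=\sqrt{1-c_p^{-2}}.$$

The numbers $c_p$ increase strictly from $c_2=1$ to $c_\infty$. Lemma 3 bounds the angle between the active and inactive parts of a sequence.

**Lemma 3.** *Let $z$ be a sequence, and let $S$ be an index set with $z_{k-1}\ge0$ for $k\in S$ and $z_{k-1}\le0$ for $k\notin S$. Then $v=z1_S$ and $w=z-v$ satisfy*

$$\langle v,w\rangle\ge-\tau_p\|v\|_*\|w\|_*.$$

*Proof:* For $p=\infty$, $v$ and $w$ are again sequences in the above sense. Indeed, $S$ is cofinite if the limiting value of $z$ is positive, and finite if it is negative. If that value is zero, $z$ is finitely supported.

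We use three properties of the form.

1. If $a,b\ge0$ have disjoint supports, then $\langle a,b\rangle\le0$. Each term of the defining sum is nonpositive.
2. If $a\ge0$ is finitely supported, then $\|a\|_*^2\le(c_p/2)\sum_ka_k^2$. This follows by applying property 1 to the cross terms of $a=\sum_ka_k\delta_k$.
3. If $a$ is finitely supported, then $|\sum_ka_k(\Delta b)_k|\le2\|a\|_*\|b\|_*$. This follows from Parseval and Cauchy–Schwarz, since $|1-e^{-i\omega}|=2|\sin(\omega/2)|$.

Let $(a,b)$ be either $(w^+,v^+)$ or $(v^-,w^-)$. Whenever $a_k>0$, the hypothesis on $S$ gives $a_{k-1}=b_{k-1}=b_k=0$. In particular, $a$ is finitely supported. For every real $s$, properties 2 and 3 give

$$\|a\|_*^2\le\frac{c_p}2\sum_ka_k^2=\frac{c_p}2\sum_ka_k\big(\Delta(a+sb)\big)_k\le c_p\|a\|_*\|a+sb\|_*.$$

Minimizing over $s$ yields

$$|\langle a,b\rangle|\le\tau_p\|a\|_*\|b\|_*.\tag{11}$$

By property 1 and (11),

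$$\langle v,w\rangle\ge\langle v^+,w^+\rangle+\langle v^-,w^-\rangle\ge-\tau_p\big(\|v^+\|_*\|w^+\|_*+\|v^-\|_*\|w^-\|_*\big).$$

Property 1 also gives $\|v^+\|_*^2+\|v^-\|_*^2\le\|v\|_*^2$, and likewise for $w$. Cauchy–Schwarz completes the proof. ∎

For $-1\le\alpha<1$, let $C_p(\alpha)$ be the larger root of

$$C^2-(1-\alpha)c_pC-\alpha=0.\tag{12}$$

It increases strictly from $C_2(\alpha)=1$ to $C_\infty(\alpha)$, and $C_p(0)=c_p$.

**Proposition 1.** *If $g$ is nondecreasing and $\alpha\le g\le1$, then $\|\mathcal Na\|_*\le C_p(\alpha)\|a\|_*$ for every base point and every history ($p=\infty$) or $p$-periodic sequence $a$.*

*Proof:* The function $g$ is the average over $s\in[0,1]$ of $\alpha+(1-\alpha)1_{I_s}$, where $I_s=\{g>\alpha+(1-\alpha)s\}$. By linearity in $g$ and Minkowski's inequality, it suffices to treat $g=\alpha+(1-\alpha)1_I$. If $I$ is empty or all of $\mathbb R$, then $\mathcal Na$ is $\alpha a$ or $a$, and the claim holds.

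Otherwise, $I$ is a right half-line with endpoint $b$. Put $z=z^*+a-b$ and $S=\{k:z^*+a_{k-1}\in I\}$, and take $v,w$ as in Lemma 3. Up to constants, $a=v+w$ and $\mathcal Na=v+\alpha w$. With $C=C_p(\alpha)$,

$$C^2\|a\|_*^2-\|\mathcal Na\|_*^2=(C^2-1)\|v\|_*^2+(C^2-\alpha^2)\|w\|_*^2+2(C^2-\alpha)\langle v,w\rangle.$$

Equation (12) gives

$$(C^2-1)(C^2-\alpha^2)=(C^2-\alpha)^2-(1-\alpha)^2C^2=\tau_p^2(C^2-\alpha)^2.$$

The preceding difference is therefore nonnegative, by Lemma 3 and the arithmetic–geometric mean inequality. ∎

### B. Sigmoidal and Monotone Activations

We call $g$ *unimodal* if every set $\{g>s\}$ is an interval. This includes the slopes of tanh and hard tanh. For the first three rows of Table I we use the flat metric $\|\cdot\|_2$, which has $\chi=2$.

**Proposition 2.** *The flat metric has gain $3$ if $|g|\le1$, gain $2$ if $0\le g\le1$, and gain $\sqrt2$ if in addition $g$ is unimodal.*

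*Proof:* The first two claims follow from $(\mathcal Na)_k=g_ka_k+(\bar g_k-g_k)a_{k-1}$.

For the third, the identity $g=\int_0^11_{\{g>s\}}\,ds$ reduces the claim to $g=1_I$ with $I$ a nonempty interval. Translate so that $z^*=0$, and put $o=\mathcal Na$.

Suppose first that $0$ lies in the closure of $I$. Then $o_k=a_k$ if $a_{k-1}\in I$, and $|o_k|\le|a_{k-1}|$ otherwise. Thus $o_k^2\le a_k^2+a_{k-1}^2$, and we sum over $k$.

In the remaining case we may assume by reflection that $h=\inf I>0$. Define $\phi(r)=2r^2$ for $r<h$ and $\phi(r)=(r-h)^2$ for $r\ge h$. Put $\psi(r)=2r^2-\phi(r)$. Then $\psi\ge0$, and $\psi(r)\ge2h^2+(r-h)^2$ for $r\ge h$. There are three cases:

- If $a_{k-1}<h$, then $o_k=0$.
- If $a_{k-1}\in I$, then $o_k=a_k-h$, so $o_k^2\le\phi(a_k)+2h^2$.
- If $a_{k-1}\ge h$ and $a_{k-1}\notin I$, then $|o_k|\le a_{k-1}-h$.

In each case $o_k^2\le\phi(a_k)+\psi(a_{k-1})$. Summing gives $\|o\|_2^2\le2\|a\|_2^2$. ∎

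### C. Matching Cycles

Lemma 4 turns a periodic sequence for one neuron into a cycle of a network.

**Lemma 4.** *Let $z$ be a nonconstant sequence on $\mathbb Z_p$, and put $y_k=\sigma(z_{k-1})+g(z_{k-1})(z_k-z_{k-1})$. Suppose that $|\hat z|\le\rho|\hat y|$ at all nonzero frequencies. Then some time-invariant network with $\|W\|\le\rho$ has the nonconstant Newton orbit $\xi^k=(y_{k+i})_{i\in\mathbb Z_p}$, with preactivations $(z_{k+i})_{i\in\mathbb Z_p}$.*

*Proof:* Let $W$ be the real circulant matrix with symbol $\hat z/\hat y$, taken to be zero at frequency zero and wherever $\hat y=0$. Let every entry of $u$ be the mean of $z$. Then $\|W\|\le\rho$ and $W\xi^k+u=(z_{k+i})_i$. The orbit equation is the definition of $y$. Since $z$ is nonconstant, so is $y$. ∎

**Theorem 3.** *For each row of Table I, the following statements hold.*

*(a) At every level below the threshold, every activation in the class satisfies (9) with $\chi=2$ and $C$ the reciprocal of the threshold.*

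*(b) For each extremal activation and every level $\rho<1$ above the threshold, there is a network with constant $W$ and $u$ with the following property. From the zero guess, $\|e_T^k\|\ge\varepsilon$ for all large $T$ and all $k\le cT$, where $c,\varepsilon>0$ do not depend on $T$.*

*In particular, $\rho^*(\sigma)$ equals the listed threshold for each extremal activation.*

*Proof:* Part (a) follows from Theorem 1 and Propositions 1 and 2. For (b), we first give sequences for which $\max|\hat z|/|\hat y|$ in Lemma 4 approaches the threshold. The activations of the first three rows are odd and have their kinks at $\pm1$.

*Rows 1 and 2.* Take $z=(b,-b)$ with $b>1$. The ratio is $b/|\sigma(b)-2b|$. As $b\downarrow1$, it tends to $1/3$ for the zigzag and to $1/2$ for the soft threshold.

*Row 3.* Take $z=(b,0,-b,0)$. Then $y=(b,m,-b,-m)$ with $m=\sigma(b)-bg(b)$. Both sequences contain only the frequencies $\pm\pi/2$, and the ratio is

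$$b/\sqrt{b^2+m^2}.\tag{13}$$

For hard tanh and $b>1$ we have $m=1$, so (13) tends to $1/\sqrt2$ as $b\downarrow1$.

*Rows 4 and 5.* Fix a finite $p\ge3$, write $C=C_p(\alpha)>1$, and let

$$\zeta_k=\frac1p\sum_{l=1}^{p-1}\sin\frac{\pi l(2k+1)}p=\frac1p\cot\frac{\pi(2k+1)}{2p}.$$

At the nonzero frequencies $\omega\in(0,2\pi)$ we have $\hat\zeta(\omega)=-ie^{i\omega/2}$, so $|\hat\zeta|=1$. Also, $\zeta_0>\zeta_1>\dots>\zeta_{p-1}$ and $\zeta_0-\zeta_{p-1}=c_p$. Set

$$z=\zeta_{p-1}-\zeta-(\alpha/C)\delta_0.$$

Then $z_{p-1}=0$, and all other entries are negative, including $z_0=-(c_p+\alpha/C)$.

Consider first $\sigma(z)=\max(z,\alpha z)$, with slope $1$ at the kink. By (12),

$$y=\alpha z+(1-\alpha)z_0\delta_0=\alpha\zeta_{p-1}-\alpha\zeta-C\delta_0.$$

Since $|\hat\zeta|=1$, every nonzero frequency satisfies

$$|\hat y|=|\alpha\hat\zeta+C|=|C\hat\zeta+\alpha|=C|\hat z|>0.$$

For a general convex $\sigma$ with limiting slopes $\alpha$ and $1$, use $B(z+\eta)$ in place of $z$. As $B\to\infty$ and then $\eta\downarrow0$, its output divided by $B$ tends to the sequence $y$ above. The ratio thus tends to $1/C_p(\alpha)$, which tends to $1/C_\infty(\alpha)$ as $p\to\infty$. Since $g$ is monotone, we may choose $B$ so that $g$ is differentiable at all $p$ preactivations.

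*The zero guess.* In every row, Lemma 4 now gives a cycle with $\|W\|<\rho$. Append neurons with zero incoming weights and a bias at which $\sigma\ne0$, and let $v$ be their output vector. Its norm can be made arbitrarily large by appending more neurons.

Replace the original bias by $u'=W\xi^0+u$. Connect the new neurons to the old ones through the matrix $(u-u')v^\top/\|v\|^2$. For large $\|v\|$, the enlarged weight matrix has norm at most $\rho$. At the zero state the old neurons have preactivation $u'$, and when the new neurons equal $v$ the effective bias is $u$. Hence $0,(\xi^1,v),(\xi^2,v),\dots$ is a Newton orbit.

The function $g$ is bounded, and is differentiable at each of the finitely many preactivations of the old neurons. The Jacobian hypothesis of Lemma 2(b) therefore holds, which proves (b). The true trajectory is bounded, so $E$ is bounded in $T$ and uniform convergence fails. ∎

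The same metric gives the exact range of Newton's method for piecewise linear equilibrium layers.

**Corollary 1.** *Let $\sigma(z)=\max(z,\alpha z)$ with $-1\le\alpha<1$, and use any fixed slope in $[\alpha,1]$ at the kink. If $\|W\|\le1/C_\infty(\alpha)$, Newton's method for $x=\sigma(Wx+u)$ reaches the solution in finitely many steps from every starting point. No larger bound has this property.*

*Proof:* Each iterate is determined by the slopes at the previous one. These take finitely many values, so the orbit is eventually $p$-periodic for some $p\ge2$. On the cycle, the error from the fixed point satisfies $e=\mathcal N(We)$. Proposition 1, summed over coordinates, gives $\|e\|_*\le C_p(\alpha)\|W\|\|e\|_*$. Since $C_p<C_\infty$, the cycle is constant and hence is the solution. Sharpness follows from the cycles in Theorem 3. ∎

**Remark 1.** For $\alpha=-1$, the preactivations follow the generalized Newton method for the absolute value equation $z=W|z|+u$. The sharp bound is

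$$\big(4-\sqrt{16-\pi^2}\big)/\pi\approx0.485.$$

The earlier spectral-norm conditions known to us are $1/4$ [15] and $1/3$ [16], [17]. For $\alpha=0$, the bound $\pi/4$ improves the condition $1/2$ of [18].

### D. General Contractions

Without the structure (2), the worst-case error can be computed exactly.

**Theorem 4.** *Among all smooth $f_t$ with $\|J_t\|\le\rho<1$, in any dimension, the supremum of $\max_{t\le T}\|e_t^k\|/E$ is*

$$m_T^k=2^k\sum_{s=k}^{T-1}\binom{s-1}{k-1}\rho^s,\qquad k\ge1.\tag{14}$$

*Fix $\varepsilon\in(0,1)$, and let $K_T$ be the least $k\ge1$ with $m_T^j\le\varepsilon$ for all $j\ge k$. Then:*

- *If $\rho<1/3$, then $K_T=O(1)$.*
- *If $1/3\le\rho<1/2$, then $K_T/T$ tends to the root $q\in[2/3,1)$ of $H(q)+q\ln2+\ln\rho=0$, where $H(q)=-q\ln q-(1-q)\ln(1-q)$.*
- *If $\rho\ge1/2$, then $K_T=T$.*

*Proof:* By Pascal's rule, (14) solves $m_t^k=\rho m_{t-1}^k+2\rho m_{t-1}^{k-1}$, with $m_0^k=0$ and $m_t^0=1$ for $t\ge1$. It is nondecreasing in $t$. The upper bound follows from (5).

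For the lower bound, fix $r<\rho$. Consider the finite set of numbers $(-1)^km_t^k$, $0\le t,k\le T$, computed with $r$ in place of $\rho$. Choose a smooth compactly supported $h$ with $h(0)=0$, $h'(0)=2r$ and $r-\rho\le h'\le2r$. Add to $-rx$ one term $\eta h((x-s)/\eta)$ for each point $s$ of this set, with $\eta$ so small that the terms have disjoint supports.

The resulting scalar map has $|f'|\le\rho$, and $f(s)=-rs$ and $f'(s)=r$ on the set. With $x_0=0$ and $x_t^0=1$, induction in (1) gives $e_t^k=(-1)^km_t^k$. Let $r\uparrow\rho$.

For $\rho<1/3$, extending the sum to infinity gives $m_T^k\le(2\rho/(1-\rho))^k$. For $\rho=1/3$, (14) is the probability that a binomial variable with parameters $T-1$ and $2/3$ is at least $k$. Thus $K_T/T\to2/3$.

For $1/3<\rho<1/2$ and $2T/3\le k<T$, consecutive terms of (14) have ratio $\rho s/(s-k+1)\ge3\rho$. The last term is therefore the largest. Stirling's formula gives, uniformly in these $k$,

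$$\ln m_T^k=T\big(H(k/T)+(k/T)\ln2+\ln\rho\big)+O(\ln T).$$

The bracket decreases strictly from $\ln3\rho>0$ to $\ln2\rho<0$ on $[2/3,1]$, which proves the limit. For $\rho\ge1/2$, we have $m_T^{T-1}=(2\rho)^{T-1}\ge1$ and $m_T^k=0$ for $k\ge T$. ∎

The extremal maps in Theorem 4 depend on $T$ and have large curvature. If the first derivative is Lipschitz, we obtain the exact radius within which convergence is independent of $T$.

**Proposition 3.** *Suppose that $\|J_t\|\le\rho<1$ and that each $J_t$ is $L$-Lipschitz. Let*

$$E^*=\begin{cases}\infty,&\rho\le1/3,\\ 2\rho^2/\big((3\rho-1)L\big),&1/3<\rho\le1/2,\\ 2(1-\rho)/L,&\rho\ge1/2.\end{cases}$$

*If $E<E^*$, then $\max_t\|e_t^k\|$ tends to zero quadratically, uniformly in $T$. If $E=E^*<\infty$, a fixed scalar map needs $\Omega(T)$ iterations.*

*Proof:* Let $\varphi(r)=\int_0^r\min(Ls,2\rho)\,ds$. The last term of (5) has norm at most $\varphi(\|e_{t-1}^{k-1}\|)$. Hence $E_k=\max_t\|e_t^k\|$ satisfies $E_k\le\varphi(E_{k-1})/(1-\rho)$. The ratio $\varphi(r)/r$ is increasing, is at most $Lr/2$, and is below $1-\rho$ exactly when $r<E^*$. This proves the first claim.

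For the second, take the odd map with $f'(x)=\max\{\rho-L\,\big||x|-E^*\big|,\,-\rho\}$. It has $f'(E^*)=\rho$ and $f(E^*)=\rho E^*-\varphi(E^*)=(2\rho-1)E^*$. Thus $(-1)^kE^*$ is a Newton orbit, and Lemma 2(b) applies with $x_0=0$. ∎

## V. Examples

Linear iteration counts already occur in very small networks with standard activations.

**Example 1 (ReLU).** For $i\in\mathbb Z_3$, let

$$f(x)_i=(0.5x_i-0.55x_{i+1}-1)^+.$$

Here $\|W\|=\sqrt{0.8275}<0.91$, and the fixed point is $0$. If the only nonzero coordinate of an iterate is $x_j=-2$, then only neuron $j-1$ is active. The next Newton iterate has $x_{j-1}=-2$ and all other coordinates zero. This is a cycle of period three that avoids the kink, so Lemma 2(b) applies.

**Example 2 (tanh).** Let $b=1.6$, $m=\tanh b-b\operatorname{sech}^2b\approx0.6808$, and

$$f(x)=\tanh(Wx),\qquad W=\frac{b}{b^2+m^2}\begin{bmatrix}b&m\\-m&b\end{bmatrix}.$$

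The matrix $W$ is a rotation scaled by the factor (13), which is less than $0.921$. Direct substitution shows that $(b,m)$, $(m,-b)$, $(-b,-m)$, $(-m,b)$ is a Newton cycle. Lemma 2(b) and Theorem 3(a) give

$$1/\sqrt2\le\rho^*(\tanh)<0.921.$$

## VI. Discussion and Concluding Remarks

Contraction alone does not make undamped parallel Newton evaluation fast. All the slow examples above have largest Lyapunov exponent at most $\ln\rho<0$, and the networks in Theorem 3 do not change with $T$. For these networks, any global bound with a fixed geometric rate must have a prefactor exponential in $T$. These lower bounds are worst-case statements about the iteration (1). They do not limit other parallel schemes: dropping the Jacobian from (1), for instance, gives the rate $\rho^k$ but gives up quadratic convergence.

Some quantities remain undetermined. Theorem 2 characterizes $\rho^*(\tanh)$, but we have located its value only within the interval of Example 2. The constants in (9) are not optimized, and Theorem 3 does not cover levels exactly equal to a threshold. Gated architectures are covered only through Sec. IV-D.

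In conclusion, the amount of contraction that parallel Newton evaluation requires is set by a convex problem over metrics for a single neuron. For ReLU, softplus and ELU networks, normalizing the recurrent weights to any level below $\pi/4$ gives convergence from every initial guess at a rate independent of width and sequence length, and no level above $\pi/4$ does.
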